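\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\TT}{{\mathrm{T}}}
\newcommand{\s}{{\mathrm{s}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Dl}{\boldsymbol{\Delta}}
\newcommand{\nE}[1]{\|#1\|_{\mathbb{E}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Stochastic Coded Federated Learning: A Counterexample and a Short Proof of the Corrected Convergence Bound}
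\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic coded federated learning (SCFL) counters stragglers by letting the server train on a noisy random projection of the devices' data. Its main convergence theorem, due to Sun, Shao, Mao, Li, and Zhang, bounds the optimality gap by a quantity that vanishes under standard diminishing learning rates. We show that this theorem is false as stated. The coded dataset is drawn only once, and on a problem with two samples the learned model converges almost surely to a suboptimal point. We then prove a corrected theorem from one variance computation and one expansion of a square. It covers any number of local steps, heterogeneous data, stragglers, mini-batches, and rank-deficient features. The bound has the original form, with a revised variance constant and one additional term for the coding error. Our counterexample attains this term exactly. If the code is instead redrawn at every step, the same proof gives the original inequality with its original constants, under explicit conditions on the learning rates and problem sizes.
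\end{abstract}

\section{Introduction}

Edge devices hold much of the data needed to train machine learning models, and federated learning (FL) uses these data without collecting them. Slow devices, however, miss the deadlines of communication rounds. \emph{Coded federated learning} gives the server a compressed version of the data, from which it can compute gradients of its own. In the SCFL scheme of Sun \emph{et al.} \cite{scfl}, this coded dataset is a Gaussian projection with additive noise, and both the devices and the server take several steps of stochastic gradient descent (SGD) per round.

The main guarantee for SCFL is the convergence bound in \cite[Theorem 1]{scfl}, which underlies its privacy-performance tradeoff. The argument for it uses five lemmas and then refers to a proof in \cite{woodworth}. In this paper, we seek a simpler proof. \emph{A proof at the stated strength is impossible, because the statement is false.} We therefore correct the statement, prove the corrected version directly, and show by examples why each change is needed.

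\subsection{Related Works}

Coded FL for linear regression was introduced in \cite{cfl}. The convergence analysis of CodedFedL \cite{codedfedl} assumes that the normalized Gram matrix of the projection equals the identity. The analyses of SCFL \cite{scfl,isit} and of its adaptive variant \cite[Lemma 1]{acfl} instead average over the code while holding the current model fixed. This step requires the model to be independent of the code, which fails after the first update. We know of no earlier correction of \cite[Theorem 1]{scfl}. Table \ref{tab:related} compares these analyses.

The effects behind our counterexamples are known in other settings. Pilanci and Wainwright \cite{ihs} showed that a single sketch limits the accuracy of least squares, and they used a sequence of fresh sketches to overcome this. Mai, La, and Zhang \cite{fsl} analyzed FL with a fixed server dataset as the optimization of a mixture of two losses. The bias caused by local steps on heterogeneous quadratic losses is described in \cite{fedsplit,charles}.

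The ingredients of our proof are also known. Telescoping the squared distance to a minimizer is the classical analysis of averaged SGD \cite{njls}. Bounding the local drift by a sum of gradient bounds follows \cite{nedic,stich}. Absorbing a bias by completing a square is standard for biased SGD, where Ajalloeian and Stich \cite{biased} obtain an error floor of the same type as ours. Our contribution is to combine these steps so that SCFL can be analyzed without an auxiliary trajectory or a variance bound for the accumulated update.

\begin{table}[!t]
\caption{Convergence analyses of coded FL.}
\label{tab:related}
\centering
\begin{tabular}{lcl}
\hline
\textbf{Analysis} & \textbf{Local Steps} & \textbf{Treatment of the Stored Code}\\ \hline
CodedFedL \cite{codedfedl} & One & Projection error assumed to be zero\\
SCFL, conference version \cite{isit} & One & Averaged with the model held fixed\\
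SCFL \cite{scfl} & Any & Averaged with the model held fixed\\
Adaptive coded FL \cite{acfl} & One & Averaged with the model held fixed\\
This paper & Any & Bound proved for each realization\\ \hline
\end{tabular}
\end{table}

\subsection{Contributions}

\begin{itemize}
\item We give a short, self-contained proof of a corrected bound for the unmodified SCFL algorithm (Theorem \ref{thm:main}). It uses no Wishart moments, strong convexity, or external convergence theorem.
\item We recover the original inequality when the code is independent of the model, under explicit conditions on the learning rates and problem sizes (Corollary \ref{cor:fresh}).
\item We disprove the original theorem and show that our additional term has the best possible constant (Proposition \ref{prop:floor}). We also show that the original constants can fail even for independent codes (Proposition \ref{prop:constants}).
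\end{itemize}

\subsection{Organization}

Section \ref{sec:model} recalls SCFL and the claimed bound. Section \ref{sec:theory} contains the corrected theorem and its entire proof. Section \ref{sec:counter} gives the counterexamples, and Section \ref{sec:conclusion} concludes.

\subsection{Notations}

We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Frobenius norm and inner product, and $\A^{+}$ for the pseudoinverse. For a random matrix, $\nE{\A}\triangleq(\E\|\A\|^2)^{1/2}$, and its variance is $\nE{\A-\E\A}^2$. The rows of $\X$ and $\Y$ are $\x_j^\TT$ and $\y_j^\TT$, and likewise for the coded data.

\section{Stochastic Coded Federated Learning}\label{sec:model}

\subsection{System Model}

Device $i\in\{1,\dots,N\}$ holds $\X^{(i)}\in\mathbb{R}^{l_i\times d}$ and $\Y^{(i)}\in\mathbb{R}^{l_i\times o}$. Stacking them gives $\X\neq\mathbf{0}$ and $\Y$, with $m=\sum_i l_i$ rows. The loss is
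\[
f(\W)=\sum_i f_i(\W),\qquad f_i(\W)=\tfrac12\|\X^{(i)}\W-\Y^{(i)}\|^2 .
\]
Let $\HH_i=\X^{(i)\TT}\X^{(i)}$ and $\HH=\X^\TT\X=\sum_i\HH_i$. Let $L$ be the largest eigenvalue of $\HH$, and let $\mu$ be its smallest \emph{nonzero} eigenvalue. For any minimizer $\W^*$,
\begin{equation}\label{eq:quad}
\nabla f(\W)=\HH(\W-\W^*),\qquad f(\W)-f(\W^*)=\tfrac12\|\X(\W-\W^*)\|^2 .
\end{equation}

\subsection{Gradient Computation and Aggregation}

The server holds $c$ coded samples, $\tilde\X=\mathbf{G}\X+\mathbf{N}$ and $\tilde\Y=\mathbf{G}\Y$. The entries of $\mathbf{G}$ and $\mathbf{N}$ are independent centered Gaussians with variances $1$ and $\sigma^2=\sum_i\sigma_i^2>0$, respectively.

The initial model $\W_0$ and the learning rates $\eta_k>0$ are fixed. In round $k$, each device and the server start from $\W_k$ and take $\tau$ steps of size $\eta_k$. We suppress $k$ and denote their models before step $u\in\{0,\dots,\tau-1\}$ by $\W_u^{(i)}$ and $\W_u^\s$. Their gradients are
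\[
g_u^{(i)}=\frac{l_i}{b_k^i}\sum_{j\text{ on device }i}s_j\,\x_j(\x_j^\TT\W_u^{(i)}-\y_j^\TT),\qquad
g_u^\s=\frac1{b_\s}\sum_{j=1}^c\tilde s_j\,\tilde\x_j(\tilde\x_j^\TT\W_u^\s-\tilde\y_j^\TT)-\sigma^2\W_u^\s ,
\]
where $s_j\sim\mathrm{Bern}(b_k^i/l_i)$ and $\tilde s_j\sim\mathrm{Bern}(b_\s/c)$ are drawn independently at each step. The batch sizes satisfy $1\le b_i\le b_k^i\le l_i$ and $1\le b_\s\le c$. The global update is
\begin{equation}\label{eq:update}
\W_{k+1}=\W_k-\eta_k\sum_{u=0}^{\tau-1}h_u,\qquad
h_u\triangleq\frac12\Big(\sum_i\frac{\mathbbm{1}_k^{(i)}}{p_i}g_u^{(i)}+g_u^\s\Big).
\end{equation}
The arrival indicators $\mathbbm{1}_k^{(i)}\sim\mathrm{Bern}(p_i)$, with $p_i>0$, are independent of each other, of the past, and of the local computations.

This model includes the channel-adapted batch sizes of \cite{scfl} under independent block fading. Indeed, the computation of an absent device is never used, so we may redraw its batch size from the distribution conditional on arrival. This makes the batch size independent of the arrival and changes no global model.

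We distinguish two cases.
\begin{itemize}
\item \textbf{Stored code.} The pair $(\mathbf{G},\mathbf{N})$ is drawn once. This is the algorithm of \cite{scfl}. Unless stated otherwise, we fix its realization and take expectations over the remaining randomness.
\item \textbf{Fresh codes.} The pair is redrawn independently at every server step, and expectations include these draws. This idealization has the independence used in \cite[Appendix A]{scfl}.
\end{itemize}

\subsection{The Claimed Bound}

Let $S_1=\sum_{k<K}\eta_k$ and $S_2=\sum_{k<K}\eta_k^2$. The optimality gap after $K$ rounds is
\[
G_K\triangleq f\Big(\frac1{S_1}\sum_{k<K}\eta_k\W_k\Big)-f(\W^*).
\]
We need the boundedness assumption of \cite{scfl} only in mean square along the trajectory.

\begin{assumption}\label{ass}
The positive constants $\alpha_i,\zeta_i,\kappa_i,\phi$ satisfy $\alpha_i\le\|\X^{(i)}\|\le\zeta_i$, $\nE{\X^{(i)}\W-\Y^{(i)}}\le\kappa_i$, and $\nE{\W}\le\phi$, for all $i$ and every model $\W$ at which a gradient is evaluated in the $K$ rounds.
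\end{assumption}

Such constants exist for every finite $K$, and for a stored code they may depend on the code. Stronger readings of the assumption are degenerate. No $\phi$ bounds all matrices $\W$. If the server's first updated model were bounded almost surely over the code, then the homogeneous polynomial $\tilde\X^\TT(\tilde\X\W_0-\tilde\Y)$ in $(\mathbf{G},\mathbf{N})$ would be bounded, and hence zero. This forces $\W_0=\mathbf{0}$ and $\Y=\mathbf{0}$.

Put $\alpha=\sum_i\alpha_i^2$, $\zeta=\sum_i\zeta_i^2$, and $\kappa=\sum_i\kappa_i^2$. The claim of \cite[Theorem 1]{scfl} is that $\eta_kL<1$ implies
\begin{equation}\label{eq:claim}
G_K\le\frac{1-\alpha\eta_0}{2S_1}\|\W_0-\W^*\|^2+\rho\,\frac{S_2}{S_1},
\end{equation}
where
\begin{align}
\frac{\rho}{\tau}={}&\frac12\sum_i\Big(\frac{1-p_i}{p_i}+\frac{l_i(l_i-b_i)}{b_i}\Big)\zeta_i^2\kappa_i^2+\frac{m+m^2}{c}\zeta\kappa\nonumber\\
&+\frac{d+d^2}{c}\phi^2\sum_i\sigma_i^4+\frac{dmn}{c^2}(\zeta\phi^2+\kappa)\sigma^2 .\label{eq:rho}
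\end{align}
Here we have replaced $b_k^i$ by its lower bound $b_i$. The symbols $L,\zeta,\kappa,n$ are not defined in \cite{scfl}. We take $\zeta$, $\kappa$, and $n=N$ from the conference version \cite{isit}, where the gap is also taken in expectation. Our results hold for $n=c$ as well, and our main counterexample works for any finite value of $L$.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Convergence Analysis}

We first define the coding error $\delta$ and the server variance $v_\s$. Let $\nu=\zeta+d\sigma^2$, $\mathbf{E}_1=\frac1c\tilde\X^\TT\tilde\X-\sigma^2\mathbf{I}-\HH$, and $\mathbf{E}_2=\frac1c\tilde\X^\TT\tilde\Y-\X^\TT\Y$. Set
\begin{align*}
&\text{stored code:}&\delta&=\phi\|\mathbf{E}_1\|+\|\mathbf{E}_2\|,&
v_\s&=\frac{c-b_\s}{b_\s c^2}\sum_{j=1}^c\|\tilde\x_j\|^2\big(\phi\|\tilde\x_j\|+\|\tilde\y_j\|\big)^2;\\
&\text{fresh codes:}&\delta&=0,&
v_\s&=\frac{3\nu}{b_\s}(\kappa+\sigma^2\phi^2).
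\end{align*}
In both cases, let
\[
v_{\mathrm d}=\sum_i\Big(\frac{l_i}{p_ib_i}-1\Big)\zeta_i^2\kappa_i^2,\qquad
v=v_{\mathrm d}+v_\s,\qquad B=\sqrt{\zeta\kappa}+\frac\delta2 .
\]
Within a round, $\E_u$ denotes expectation conditional on the earlier rounds, the current batch sizes, and the local steps before step $u$. It does not condition on the current arrivals. We write $\bar h_u=\E_uh_u$.

\begin{lemma}\label{lem:step}
Under Assumption \ref{ass}, we have $\E_ug_u^{(i)}=\nabla f_i(\W_u^{(i)})$ and $\E_ug_u^\s=\nabla f(\W_u^\s)+e_u$, where $\nE{e_u}\le\delta$. Moreover,
\[
\sum_i\nE{\E_ug_u^{(i)}}\le\sqrt{\zeta\kappa},\qquad
\nE{\E_ug_u^\s}\le\sqrt{\zeta\kappa}+\delta,\qquad
\nE{\bar h_u}\le B,\qquad
\nE{h_u-\bar h_u}^2\le\frac v4 .
\]
\end{lemma}

\begin{proof}
For fixed matrices $\A_j$ and independent $s_j\sim\mathrm{Bern}(q)$, the sum $q^{-1}\sum_js_j\A_j$ has mean $\sum_j\A_j$ and variance $(q^{-1}-1)\sum_j\|\A_j\|^2$. We apply this under $\E_u$, writing $\W$ for the relevant local model.

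For device $i$, take $\A_j=\x_j(\x_j^\TT\W-\y_j^\TT)$ and $q=b_k^i/l_i$. The independent factor $\mathbbm{1}_k^{(i)}/p_i$ preserves the mean $\nabla f_i(\W)$ and changes the variance to
\[
\Big(\frac1{p_i}-1\Big)\Big\|\sum_j\A_j\Big\|^2+\frac1{p_i}\Big(\frac1q-1\Big)\sum_j\|\A_j\|^2
\le\Big(\frac{l_i}{p_ib_i}-1\Big)\zeta_i^2\|\X^{(i)}\W-\Y^{(i)}\|^2 .
\]
For a stored code, take $\A_j=\frac1c\tilde\x_j\z_j^\TT$ with $\z_j=\W^\TT\tilde\x_j-\tilde\y_j$, and $q=b_\s/c$. Then $e_u=\mathbf{E}_1\W-\mathbf{E}_2$. The expected variance is at most $v_\s$, because $\nE{\z_j}\le\phi\|\tilde\x_j\|+\|\tilde\y_j\|$.

For fresh codes, $\mathbf{E}_1$ and $\mathbf{E}_2$ are centered and independent of $\W$, so $e_u=\mathbf{0}$. Any centered Gaussian vectors $\x,\z$ satisfy
\begin{equation}\label{eq:gauss}
\E\|\x\z^\TT\|^2\le3\,\E\|\x\|^2\,\E\|\z\|^2,
\end{equation}
by applying Cauchy--Schwarz and $\E\xi^4=3(\E\xi^2)^2$ to each pair of coordinates. The $c$ summands of $g_u^\s$ are conditionally independent, so its variance is at most
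$b_\s^{-1}\E_u\|\tilde\x_1\z_1^\TT\|^2\le3\nu b_\s^{-1}(\|\X\W-\Y\|^2+\sigma^2\|\W\|^2)$.

The $N+1$ terms of $h_u$ are conditionally independent, so adding their expected variances gives the last bound. The other three follow from $\nE{\nabla f_i(\W)}\le\zeta_i\kappa_i$ and $\sum_i\zeta_i\kappa_i\le\sqrt{\zeta\kappa}$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds, with a stored code or with fresh codes. Let $\bar\rho\triangleq\frac18\tau v+\frac54(\tau-1)B^2$. If $\eta_kL\le1$ for all $k$, then
\begin{equation}\label{eq:main}
\E G_K\le\frac{\|\W_0-\W^*\|^2}{2\tau S_1}+\bar\rho\,\frac{S_2}{S_1}+\frac{\delta^2}{8\mu}.
\end{equation}
If $\eta_k\max\{L,\alpha\}\le\frac13$ for all $k$, then also
\begin{equation}\label{eq:main2}
\E G_K\le\frac{1-\alpha\eta_0}{2\tau S_1}\|\W_0-\W^*\|^2+\frac{2\bar\rho}{3}\,\frac{S_2}{S_1}+\frac{\delta^2}{4\mu}.
\end{equation}
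\end{theorem}

\begin{proof}
Let $\mathbf{P}=\HH^+\HH$ be the orthogonal projector onto the row space of $\X$. Fix a round $k$ and put
\[
\eta=\eta_k,\qquad\Dl_k=\mathbf{P}(\W_k-\W^*),\qquad\R_k=\X\Dl_k,\qquad\Z_u=\tfrac12\X\HH^+e_u .
\]
Then $\X^\TT\Z_u=\frac12\mathbf{P}e_u$ and $\nE{\Z_u}^2\le\delta^2/(4\mu)$. By \eqref{eq:quad} and Lemma \ref{lem:step},
\begin{equation}\label{eq:split}
\mathbf{P}\bar h_u=\X^\TT(\R_k+\Z_u)+\mathbf{D}_u,\qquad
\mathbf{D}_u\triangleq\frac12\sum_i\HH_i(\W_u^{(i)}-\W_k)+\frac12\HH(\W_u^\s-\W_k).
\end{equation}

\emph{Bounding the drift.} By \eqref{eq:quad}, $\nE{\R_k}^2\le2\E f(\W_k)\le\kappa$. Hence
\[
\nE{\HH\Dl_k}\le\sum_i\nE{\HH_i\Dl_k}\le\sum_i\zeta_i\nE{\X^{(i)}\Dl_k}\le\sqrt\zeta\,\nE{\R_k}\le B .
\]
Each displacement in $\mathbf{D}_u$ is $-\eta$ times a sum of $u$ gradients. Since $\Dl_k$ is determined before the round, we may replace these gradients by their conditional means:
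\begin{equation}\label{eq:drift}
-\E\ip{\Dl_k}{\mathbf{D}_u}
=\frac\eta2\sum_{t<u}\E\Big[\sum_i\ip{\HH_i\Dl_k}{\E_tg_t^{(i)}}+\ip{\HH\Dl_k}{\E_tg_t^\s}\Big]
\le\frac{u\eta}2B\big(2\sqrt{\zeta\kappa}+\delta\big)=u\eta B^2 .
\end{equation}

\emph{Expanding the square.} From \eqref{eq:update}, the inequality $\|\sum_u\A_u\|^2\le\tau\sum_u\|\A_u\|^2$, and Lemma \ref{lem:step},
\[
\nE{\Dl_{k+1}}^2\le\nE{\Dl_k}^2-2\eta\sum_u\E\ip{\Dl_k}{\mathbf{P}\bar h_u}+\tau\eta^2\sum_u\Big(\nE{\mathbf{P}\bar h_u}^2+\frac v4\Big).
\]
The last term contains $\tau^2$ squared norms, counted with multiplicity. As $\mathbf{D}_0=\mathbf{0}$, one of them is $\nE{\mathbf{P}\bar h_0}^2\le L\nE{\R_k+\Z_0}^2\le L\sum_u\nE{\R_k+\Z_u}^2$. We bound each of the other $\tau^2-1$ by $B^2$. By \eqref{eq:drift}, the drift adds at most $\tau(\tau-1)\eta^2B^2$. Since $\tau^2-1+\tau(\tau-1)\le\frac52\tau(\tau-1)$ for every integer $\tau\ge1$, substituting \eqref{eq:split} gives
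\begin{equation}\label{eq:key}
\eta\sum_u\E\Big[2\ip{\R_k}{\R_k+\Z_u}-\eta L\|\R_k+\Z_u\|^2\Big]
\le\nE{\Dl_k}^2-\nE{\Dl_{k+1}}^2+2\tau\bar\rho\,\eta^2 .
\end{equation}

\emph{Summing over rounds.} We use the identities
\begin{align}
2\ip{\R}{\R+\Z}-\|\R+\Z\|^2&=\|\R\|^2-\|\Z\|^2,\label{eq:id1}\\
2\ip{\R}{\R+\Z}-\tfrac13\|\R+\Z\|^2&=\tfrac32\|\R\|^2-3\|\Z\|^2+\tfrac16\|\R+4\Z\|^2.\label{eq:id2}
\end{align}
If $\eta_kL\le1$, then \eqref{eq:key} and \eqref{eq:id1} telescope to
\begin{equation}\label{eq:sum}
\tau\sum_{k<K}\eta_k\nE{\R_k}^2\le\|\W_0-\W^*\|^2+2\tau\bar\rho S_2+\tau S_1\frac{\delta^2}{4\mu}.
\end{equation}
Convexity and \eqref{eq:quad} give $\E G_K\le\frac1{2S_1}\sum_k\eta_k\nE{\R_k}^2$, which proves \eqref{eq:main}. For the smaller learning rates, \eqref{eq:id2} gives \eqref{eq:sum} with its left side multiplied by $\frac32$ and its last term by $3$. Since $\frac23\le1-\alpha\eta_0$, this proves \eqref{eq:main2}.
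\end{proof}

\begin{remark}
\textbf{(Convergence and noise)} Suppose that the constants of Assumption \ref{ass} are uniform in $K$, and that $S_1\to\infty$ and $S_2/S_1\to0$. Then \eqref{eq:main} gives $\limsup_K\E G_K\le\delta^2/(8\mu)$, which is zero for fresh codes. For a stored code, $\mathbf{E}_1$ and $\mathbf{E}_2$ are averages of $c$ independent centered matrices. Thus, for any given number $\phi$, \eqref{eq:gauss} yields
\[
\E_{\mathbf{G},\mathbf{N}}\,\delta^2\le\frac{3\nu}{c}\big(\phi\sqrt\nu+\|\Y\|\big)^2,\qquad\nu=\zeta+d\sigma^2 .
\]
Stronger privacy noise therefore weakens the guarantee, as argued in \cite{scfl}. This part of the bound decreases with the number of coded samples, but not with the training time.
\end{remark}

\subsection{Recovery of the Original Inequality}

\begin{corollary}\label{cor:fresh}
Suppose that the codes are fresh, Assumption \ref{ass} holds, $\eta_k\max\{L,\alpha\}\le\frac13$ for all $k$, and
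\begin{equation}\label{eq:sizes}
6\min_ip_il_i\ge1,\qquad2c\le m^2,\qquad Nc\le4db_\s,\qquad c^2\le4mnb_\s .
\end{equation}
Then \eqref{eq:claim} holds in expectation for every $\tau$, with the original constant \eqref{eq:rho}.
\end{corollary}

\begin{proof}
By \eqref{eq:main2} with $\delta=0$, it suffices to show $\frac23\bar\rho\le\rho$. Expanding $v_\s$ and using $\sigma^4\le N\sum_i\sigma_i^4$, we obtain
\[
\frac{2\bar\rho}{3\tau}\le\frac1{12}\sum_i\Big(\frac{1-p_i}{p_i}+\frac{l_i-b_i}{p_ib_i}\Big)\zeta_i^2\kappa_i^2+2\zeta\kappa+\frac{dN}{4b_\s}\phi^2\sum_i\sigma_i^4+\frac{d}{4b_\s}(\zeta\phi^2+\kappa)\sigma^2 .
\]
The four conditions in \eqref{eq:sizes} bound these four terms by those of \eqref{eq:rho}, in order.
\end{proof}

The learning-rate condition follows from that of \cite{scfl} if its undefined $L$ is read as $3\zeta$. The experiments in \cite{scfl} use $N=20$, $c=10^4$, $b_\s\ge499$, and $d\ge2000$. With the standard training sets, for which $m\ge5\times10^4$, these sizes satisfy \eqref{eq:sizes} whenever all $p_i\ge10^{-4}$.

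\section{Counterexamples}\label{sec:counter}

We first show that a stored code requires a term that does not vanish with $K$.

\begin{proposition}\label{prop:floor}
Consider a stored code with $c\ge4$ and $\sigma^2=\frac12$. Let $N=\tau=p_1=1$, use full batches, and take
\[
\X=(1,0)^\TT,\qquad\Y=(0,1)^\TT,\qquad\W_0=\W^*=0,\qquad\eta_k=\frac1{k+\beta},\quad\beta\ge1 .
\]
\begin{enumerate}
\item Assumption \ref{ass} holds uniformly in $K$ and $\beta$, both for each code and with the expectation taken over the code. Hence the right side of \eqref{eq:claim} tends to zero.
\item Almost surely, $G_K$ has a positive limit. Moreover, $\liminf_K\E_{\mathbf{G},\mathbf{N}}G_K>0$.
\item With positive probability, this limit equals $\delta^2/(8\mu)$ for an admissible $\phi$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:floor}.
\end{proof}

Since $\beta$ is arbitrary, no other choice of the finite constants $L$, $\alpha$, and $\rho$ repairs \eqref{eq:claim}. The third statement shows that the constant $\frac18$ in the last term of \eqref{eq:main} cannot be lowered.

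The next proposition explains the other differences between Theorem \ref{thm:main} and \eqref{eq:claim}. Its expectations include the code.

\begin{proposition}\label{prop:constants}
For both stored and fresh codes, \eqref{eq:claim} fails in expectation on each of the following:
\begin{enumerate}
\item an instance with $\tau=L=1$ and $\alpha=d$, for any $d\ge1$ and any $\eta_0\in(\frac1{L+\alpha},\frac1L)$;
\item an instance with $\tau=b_\s=1$, for any constant learning rate;
\item an instance with $N=\tau=2$ and full batches, for any constant learning rate.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:constants}.
\end{proof}

The first instance arises because $\alpha$ is a lower bound on the trace of $\HH$, whereas \cite{scfl} uses it as a strong convexity constant. It shows that the learning-rate threshold for \eqref{eq:main2} is optimal within a factor of three. The other two show that \eqref{eq:rho} omits the sampling variance of the server and the local drift. These are accounted for by $v_\s$ and $(\tau-1)B^2$ in $\bar\rho$.

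\section{Conclusions}\label{sec:conclusion}

The convergence theorem stated for SCFL is false, because the error of a stored code does not average out over rounds. Treating this error as a bias leads to a corrected theorem whose proof needs only the mean and variance of a single step. The additional term is attained exactly, and the same argument recovers the original inequality for fresh codes under explicit conditions.

\textbf{Limitations and future works.}
As in \cite{scfl}, boundedness of the trajectory is assumed. We verify it uniformly in $K$ only for the instance of Proposition \ref{prop:floor}. Fresh codes serve as a point of comparison, since using them would increase both communication and privacy leakage. We do not claim the $\mathcal{O}(1/(\tau K))$ rate of \cite[Remark 1]{scfl}, and we do not examine the privacy and contract theorems of that paper. It would be useful to revisit its incentive mechanism with a server utility based on the error floor.

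\appendices

\section{Proof of Proposition \ref{prop:floor}}\label{app:floor}

The model is a scalar $w$, with $f(w)=\frac12(w^2+1)$ and $L=\mu=1$. The vectors $\tilde\X\sim\mathcal{N}(\mathbf{0},\frac32\mathbf{I}_c)$ and $\tilde\Y\sim\mathcal{N}(\mathbf{0},\mathbf{I}_c)$ are independent. Let $Q=\frac23\|\tilde\X\|^2\sim\chi_c^2$, and put
\[
a=\frac14+\frac{3Q}{4c},\qquad b=\frac{\tilde\X^\TT\tilde\Y}{2c}.
\]
The update \eqref{eq:update} is $w_{k+1}=w_k-\eta_k(aw_k-b)$, so
\begin{equation}\label{eq:closed}
w_k=\frac ba\Big(1-\prod_{t<k}(1-a\eta_t)\Big).
\end{equation}

1) Since $|1-a\eta_t|\le\max\{1,a/(t+1)\}$, the product has absolute value at most $\max_{j\ge0}a^j/j!\le e^a$. As $a\ge\frac14$, it follows that $|w_k|\le\Phi\triangleq8|b|e^a$ for all $k$ and $\beta$. Furthermore, $\E[b^2\mid\tilde\X]=3Q/(8c^2)$. Thus $\E_{\mathbf{G},\mathbf{N}}\Phi^2$ is a constant multiple of $\E[Qe^{3Q/(2c)}]$, which is finite because $\frac3{2c}<\frac12$. Assumption \ref{ass} therefore holds with $\alpha_1=\zeta_1=1$ and $\kappa_1^2=1+\phi^2$. We take $\phi=\Phi$ for a fixed code, and $\phi^2=\E_{\mathbf{G},\mathbf{N}}\Phi^2$ when averaging over the code. The right side of \eqref{eq:claim} equals $\rho S_2/S_1$, which tends to zero.

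2) The product in \eqref{eq:closed} tends to zero, because $a>0$, $\eta_t\to0$, and $\sum_t\eta_t=\infty$. Hence $w_k$ and its weighted averages tend to $b/a$, and $G_K\to b^2/(2a^2)$. This limit is positive almost surely. Fatou's lemma gives the statement in expectation.

3) The event $Q\le c$ has positive probability, and on it $a\le1$. Every factor of the product then lies in $[0,1]$, so $\phi=|b|/a$ is admissible. Since $\mathbf{E}_1=2(a-1)$ and $\mathbf{E}_2=2b$,
\[
\delta=\frac{2|b|(1-a)}a+2|b|=\frac{2|b|}a,\qquad\frac{\delta^2}{8\mu}=\frac{b^2}{2a^2}.
\]

\section{Proof of Proposition \ref{prop:constants}}\label{app:constants}

In all three instances, let $\sigma^2=\frac12$, $p_i=1$, and $b_i=l_i$. The constants of Assumption \ref{ass} will be independent of $c$, so \eqref{eq:rho} gives $\rho\to0$ as $c\to\infty$.

1) Take $N=K=\tau=1$, $b_\s=c$, $\X=\mathbf{I}_d$, and $\Y=\mathbf{0}$, and let $\W_0$ be a unit vector. We may choose $\alpha=\zeta=d$ and $\kappa=\phi=1$. The output is $\W_0$, so $G_1=\frac12$. The right side of \eqref{eq:claim} tends to $(1-d\eta_0)/(2\eta_0)$, which is less than $\frac12$ when $\eta_0>1/(1+d)$.

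2) Take the data of Proposition \ref{prop:floor}, with $\tau=b_\s=1$, $K=2$, $w_0=0$, and $\eta_0=\eta_1=\eta$. Then $w_1=\frac\eta2\sum_j\tilde s_j\tilde x_j\tilde y_j$, so $\E w_1^2=3\eta^2/8$ for every $c$. The output is $w_1/2$, and $\E G_2=3\eta^2/64$. The right side of \eqref{eq:claim} is $\eta\rho\to0$.

3) Give the two devices the single samples $(x,y)=(1,2)$ and $(2,-1)$. Then $f_1'(w)=w-2$, $f_2'(w)=4w+2$, and $w^*=0$. Take $K=\tau=2$, $b_\s=c$, $w_0=0$, and $\eta_0=\eta_1=\eta$. In the first round, the device gradients sum to
\[
(-2)+(2\eta-2)+2+(2-8\eta)=-6\eta .
\]
Every model is a fixed polynomial in the coding errors $\mathbf{E}_1,\mathbf{E}_2$ of the steps so far. These errors tend to zero in every moment as $c\to\infty$. Hence the models have bounded second moments, and the server's first-round gradients tend to $f'(0)=0$ in mean square. It follows that $w_1\to3\eta^2$ in mean square, and $\E G_2\to\frac52(\frac32\eta^2)^2>0$. The right side of \eqref{eq:claim} is again $\eta\rho\to0$.

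\end{document}
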